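# Anchored Coresets and Optimal Multi-Pass Algorithms for the Geometric Median

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for the geometric median approximates the sum of distances, but its median can be far from the true one, and it gains nothing from a solution that is already known. We construct coresets without these two defects. Given points in $\mathbb R^d$ and any anchor $o$, we select $\tilde O(d/\delta)$ weighted points whose median improves on $o$ by a factor $\delta$ in distance to the optimum and by a factor $\delta^2$ in excess cost. No conditioning assumption is needed. Together with matching lower bounds, this determines the space complexity of the problem for every fixed dimension $d$ and number of passes $r$. It is $\tilde\Theta(\varepsilon^{-1/r})$ for locating the median, $\tilde\Theta(\varepsilon^{-1/(2r)})$ for finding a $(1+\varepsilon)$-approximate median, and $\tilde\Theta(\varepsilon^{-1/(2r-1+1/d)})$ for estimating the optimal cost.

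## 1. Introduction

Coresets make it possible to optimize over data that does not fit in memory or is spread across machines. For the geometric median, the objective is
$$\mathrm{cost}_P(c)=\sum_{p\in P}\|p-c\|,$$
and we write $\mathrm{OPT}$ for its minimum. An $\varepsilon$-coreset is a weighted subset that preserves $\mathrm{cost}_P(c)$ for every $c$ up to a factor $1\pm\varepsilon$. Afshani & Schwiegelshohn (2024) showed that in fixed dimension the right size is $\varepsilon^{-d/(d+1)}$, up to logarithmic factors.

This leaves two basic questions open. The first is where the median lies. If $P$ consists of two locations of almost equal weight, an arbitrarily small reweighting moves the median across the whole data set. Preserving costs therefore says nothing about the location.

The second is what can be gained by reading the data again. On the line, Munro & Paterson (1980) showed that $r$ passes and $\tilde O(n^{1/r})$ space find the median of $n$ numbers. Each pass narrows an interval around the median, and the points outside the interval only need to be counted. Already in the plane this reasoning fails, because the pull of every point changes as the candidate moves.

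### 1.1. Our Contribution

One construction answers both questions. Throughout, $P$ is a multiset of $n$ points of $\{0,\dots,\Delta\}^d$ and $\mathcal C=[0,\Delta]^d$. To have gradients and unique minimizers, we work with
$$f_P(c)=\sum_{p\in P}w_p\sqrt{\|p-c\|^2+\eta^2},$$
where input points have weight $w_p=1$. All bounds are polylogarithmic in $1/\eta$, and the smoothing is removed in Theorem 1.2.

**Theorem 1.1.** *Let $o\in\mathcal C$ and $0<\delta,\eta\le 1/2$. There is a positively weighted subset $S\subseteq P$ of size $\tilde O(d/\delta)$ with the following property. For any finite, positively weighted and possibly empty $Q\subset\mathcal C$, let $c^*$ minimize $F=f_P+f_Q$, let $\hat c$ minimize $\hat F=f_S+f_Q$, and put $\gamma=F(o)-F(c^*)$. Then*
$$\|\hat c-c^*\|\le\delta\|o-c^*\|+\eta,\qquad \|\nabla F(\hat c)\|\le\delta\|\nabla F(o)\|+\eta,$$
$$F(\hat c)-F(c^*)\le\delta^2\gamma+\eta,\qquad |\hat F(\hat c)-F(c^*)|\le\delta^{1+1/d}\gamma+\eta .$$
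*Given $o$, the set $S$ can be computed deterministically in one pass with $\tilde O(d^2/\delta)$ bits.*

All four errors are relative to the quality of the anchor $o$, so the construction can be iterated.

**Theorem 1.2.** *For all $d,r\ge1$ and $0<\delta\le1/2$, a deterministic $r$-pass algorithm with $(d^2/\delta)\cdot\mathrm{poly}(r,\log(nd\Delta/\delta))$ bits of memory outputs a point $\hat c$ and a number $\hat v$ such that*

- *(a) $\hat c$ is within $\delta^r\operatorname{diam}(P)$ of a geometric median of $P$;*
- *(b) $\mathrm{cost}_P$ has a subgradient of norm at most $\delta^r n$ at $\hat c$;*
- *(c) $\mathrm{cost}_P(\hat c)\le(1+\delta^{2r})\,\mathrm{OPT}$;*
- *(d) $|\hat v-\mathrm{OPT}|\le\delta^{2r-1+1/d}\,\mathrm{OPT}$.*

On the line, (b) bounds the rank error, so it extends the Munro–Paterson trade-off to every dimension. All four exponents are optimal.

**Theorem 1.3.** *Fix $d,r\ge1$. An $r$-pass algorithm that achieves any one of (a), (b), (c) with probability $2/3$ needs $\Omega(1/\delta)$ bits. One that achieves (d) needs $\Omega(1/(\delta\log(1/\delta)))$ bits. This holds with $n,\Delta\le\mathrm{poly}(1/\delta)$.*

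For fixed $d$ and $r$ we obtain the following bounds.

| Task | Space in $r$ passes |
|---|---|
| Point within $\varepsilon\operatorname{diam}(P)$ of a median | $\tilde\Theta(\varepsilon^{-1/r})$ |
| Point with a subgradient of norm at most $\varepsilon n$ | $\tilde\Theta(\varepsilon^{-1/r})$ |
| $(1+\varepsilon)$-approximate median | $\tilde\Theta(\varepsilon^{-1/(2r)})$ |
| $(1\pm\varepsilon)$-estimate of $\mathrm{OPT}$ | $\tilde\Theta(\varepsilon^{-1/(2r-1+1/d)})$ |

The exponent $d/(d+1)$ of Afshani and Schwiegelshohn is the case $r=1$ of the last row. The theorems concern space, including working memory. Running time is discussed in Section 3.2.

### 1.2. Related Work

Coresets of sizes $\tilde O(\varepsilon^{-2})$ (Cohen-Addad et al., 2021), $\tilde O(\sqrt d/\varepsilon)$ (Huang et al., 2023) and $\tilde O(2^{O(d)}\varepsilon^{-d/(d+1)})$ (Afshani & Schwiegelshohn, 2024) give one-pass algorithms by merge-and-reduce (Bentley & Saxe, 1980). Recent work reduces the logarithmic overhead of this conversion (Cohen-Addad et al., 2023; Wang et al., 2026). Stable coresets, which preserve only the relative quality of solutions, can be sampled with $\tilde O(\varepsilon^{-2})$ points (Carmel et al., 2026). Cost bounds imply location bounds under a quadratic growth condition (Minsker & Strawn, 2023), which degenerates for nearly collinear data.

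Chan & Chen (2007) studied multi-pass algorithms for convex hulls and linear programming. Cohen et al. (2016) compute the geometric median with polylogarithmically many iterations, using the fact that the Hessian has at most one small eigenvalue. That direction is also our main difficulty. Guha & McGregor (2009) proved a general multi-pass lower bound for selection, and our lower bounds for (a)–(c) adapt their reduction. Andoni et al. (2020) separated optimization from cost estimation for streaming support vector machines.

### 1.3. Notations

Let $U=nd\Delta/(\delta\eta)$ and $L=\lceil C_0\log_2U\rceil$, where $C_0$ is a large absolute constant chosen last. We write $a\lesssim b$ or $a=\tilde O(b)$ for $a\le L^{O(1)}b$. A quantity is *negligible* if it is at most $(LU)^{O(1)}2^{-\Omega(L)}$, and $\xi$ denotes any negligible quantity. Hidden constants are absolute, except in Section 5. For large $C_0$, every $\xi$ below is smaller than $\eta$.

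We place the input points at height $\eta$ in $\mathbb R^{d+1}$ and keep the anchor and the queries at height $0$. Then $f_P$ is an ordinary sum of distances. Gradients are taken within the query space.

For a query segment $J=[x,y]$ with unit direction $e$, define its *mass*
$$\Phi_P(J)=\langle\nabla f_P(y)-\nabla f_P(x),e\rangle .$$
For a single unit-weight point $p$ at distance $b_p$ from the line of $J$, this equals $\Phi_p(J)=\int_J b_p^2\|p-z\|^{-3}dz$. It is also the sum of the cosines of the angles at $x$ and $y$ in the triangle $xpy$. Mass is thus nonnegative, additive in $P$ and monotone in $J$, and $\Phi_p(J)\le\min\{2,|J|/\eta\}$. Moreover,
$$\Phi_p(J)\ge|J|\,b_p^2/D^3\quad\text{if all of }J\text{ is within distance }D\text{ of }p,\tag{1}$$
$$\Phi_p(J)\ge1\quad\text{if }p\text{ is within }|J|/4\text{ of the midpoint of }J.\tag{2}$$

Given the anchor, put $t=\|c-o\|$ and $B_P(c)=f_P(o)-f_P(c)-\langle\nabla f_P(c),o-c\rangle$. If $g$ is the restriction of $f_P$ to the ray from $o$ through $c$, then $B_P(c)=\int_0^t\tau g''(\tau)\,d\tau$. Hence
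$$\tfrac t2\,\Phi_P\big([\tfrac{o+c}2,c]\big)\le B_P(c)\le t\,\Phi_P([o,c]).\tag{3}$$

### 1.4. Organization and a Summary of Our Techniques

To preserve the location of the median, the gradient error must be tiny wherever the objective is nearly flat. We therefore bound the error by the mass of nearby segments. By (1), small mass means that the points are close to a line. Section 2 shows that the distance kernel is then close to a matrix of low rank, with an error quadratic in the distances to the line. One subspace works for all lines at once. Section 3 chooses a reweighting orthogonal to such subspaces and proves Theorem 1.1. Section 4 iterates it, and Section 5 proves the lower bounds.

Several ingredients come from earlier work. Cancelling Taylor coefficients by reweighting, and then repeating a partial reduction, is the method of Afshani and Schwiegelshohn. Discrepancy was applied to kernel sums by Phillips & Tai (2020) and Karnin & Liberty (2019), and combined with spectral decay by Carrell et al. (2025). Leaving the inner half of a set untouched comes from relative-error quantile sketches (Cormode et al., 2021). Sketching again around the current solution follows Pilanci & Wainwright (2016).

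## 2. Approximating Distances Near a Line

A *scale* is a power of two. For a scale $s$, let
$$K_s(x,y)=\frac1s\int_s^{2s}e^{-\|x-y\|^2/2u^2}\,du.$$
The classical representation of distance by Gaussians (Schoenberg, 1938) reads
$$\|x-y\|=\sqrt{2/\pi}\int_0^\infty\big(1-e^{-\|x-y\|^2/2u^2}\big)du=\sqrt{2/\pi}\,\sum_s s\,(1-K_s(x,y)).\tag{4}$$

Let $u$ be uniform in $[s,2s]$ and let $g$ be a standard Gaussian vector. View $\phi(x)=(\cos(\langle g,x\rangle/u),\sin(\langle g,x\rangle/u))$ as a unit vector in the corresponding $L^2$ space. Then $K_s(x,y)=\langle\phi(x),\phi(y)\rangle$. By Hölder's inequality, for unit vectors $v_i$,
$$\|\partial_{v_1}\cdots\partial_{v_j}\phi(x)\|\le s^{-j}\sqrt{2^j j!}.\tag{5}$$

For a set $A$ of at most $n$ input points, let $T\psi=(\langle\phi(p),\psi\rangle)_{p\in A}$. Let $V(A,s,q)\subseteq\mathbb R^A$ be spanned by the top $q$ left singular vectors of $T$. Let $\sigma(A,s,q)$ be the next singular value, or $0$ if there is none. Then
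$$\operatorname{dist}(T\psi,V(A,s,q))\le\sigma(A,s,q)\,\|\psi\|.\tag{6}$$

**Lemma 2.1.** *Let $q\ge dL^6$.*

*(i) For every segment $\Gamma$ of length at most $sL^4$,*
$$\sigma(A,s,q)\le\frac4q\sum_{p\in A}\beta_p+4^{-L},\qquad\text{where }\beta_p=\min\{1,\operatorname{dist}(p,\Gamma)^2/s^2\}.$$

*(ii) If $A$ is covered by $q/L^d$ balls of radius $s$ centered in $A$, then $\sigma(A,s,q)\le4^{-L}$.*

*Proof.* Consider the Taylor polynomial of degree $L-1$ of $\phi$, or of $\partial_w\phi$ with $\|w\|\le s$. By (5), its error within distance $s$ is at most $\sqrt{2^{L+1}(L+1)!}/L!\le16^{-L}$.

(i) Let $e$ be the direction of $\Gamma$, and choose at most $L^4+1$ points $z$ on $\Gamma$ with spacing $s$. Let $Y$ be the span of all $\partial_e^j\phi(z)$ and $\partial_e^j\partial_i\phi(z)$ with $j<L$ and $i\le d+1$. Then $\dim Y\le q/2$.

Suppose that $p$ is within $s$ of its nearest point $p'\in\Gamma$. By (5),
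$$\|\phi(p)-\phi(p')-\partial_{p-p'}\phi(p')\|\le2\beta_p,$$
and each subtracted vector is within $16^{-L}$ of $Y$. So $\operatorname{dist}(\phi(p),Y)\le2\beta_p+2\cdot16^{-L}$. For the other points this bound holds because $\|\phi(p)\|=1$.

Write $T=T\Pi_Y+T'$, where $\Pi_Y$ is the orthogonal projection onto $Y$. The first term has rank at most $q/2$. The nuclear norm of $T'$ is at most the sum of its row norms, which is $\sum_p\operatorname{dist}(\phi(p),Y)$. The $(q+1)$-st singular value of $T$ is therefore at most $2/q$ times this sum.

(ii) The input lies in a $d$-dimensional hyperplane. Let $Y$ be spanned by the partial derivatives of $\phi$ of order less than $L$ along this hyperplane, taken at the centers. Then $\dim Y\le q$, and every $\phi(p)$ is within $16^{-L}$ of $Y$. ∎

The segment in (i) is short, so we will apply the lemma within slabs. The next lemma bounds the number of distant points in a slab.

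**Lemma 2.2.** *Let $X$ be a set of at most $n$ points and $H$ a set of $O(L)$ positive numbers. There are vectors $g_1,\dots,g_L$ with $|\langle g_i,p-p'\rangle|\le L\|p-p'\|$ for all $p,p'\in X\cup\{0\}$ and with the following property. Let $z\in X$, $h\in H$ and $Z=\{p\in X:\|p-z\|\ge32Lh\}$. Then some $g_i$ satisfies, for every line passing within $h$ of $z$,*
$$\#\{p\in Z:|\langle g_i,p-z\rangle|\le2h\}\lesssim\sum_{p\in Z}\frac{h\,b_p^2}{\|p-z\|^3},$$
*where $b_p$ is the distance from $p$ to the line.*

*Proof.* Take independent standard Gaussian vectors. The first property fails with negligible probability.

Fix $z$ and $h$. It suffices to treat a line that minimizes the right side. Let $e$ be its direction, put $D_p=\|p-z\|$, and write $p-z=a_pe+y_p$ with $y_p\perp e$. Then $\|y_p\|\le b_p+h$. Call $p\in Z$ *steep* if $b_p\ge D_p/(16L)$.

With probability at least $0.6$, a Gaussian $g$ has $|\langle g,e\rangle|\ge1/2$ and $|\langle g,y_p\rangle|\le L\|y_p\|$ for all $p$. A point of $Z$ that is not steep has $\|y_p\|\le D_p/(10L)$. On this event it satisfies $|\langle g,p-z\rangle|\ge0.45D_p-0.1D_p>2h$, so it is not counted.

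A steep point is counted with probability at most $2h/D_p\le512L^2hb_p^2/D_p^3$. By Markov's inequality, the number of counted steep points is at most four times its mean with probability at least $3/4$. Each $g_i$ thus succeeds with probability at least $1/3$. A union bound over the $O(nL)$ pairs $(z,h)$ finishes the proof. ∎

## 3. Building the Coreset

**Definition 3.1.** Let $0<\theta,\kappa\le1$. Let $S$ be a reweighted subset of a weighted set $P$ with the same total weight, and put $E=f_S-f_P$. We call $S$ a *$(\theta,\kappa)$-approximation of $P$ with slack $\zeta$* if, for all queries $c$ with $t=\|c-o\|\le2U/(1+\theta)$ and all unit $e\in\mathbb R^d$,
$$t\,\|\nabla E(c)\|\le\kappa\theta\,B_P(c)+\zeta,\tag{7}$$
$$\|\nabla E(c)\|\le\kappa\,\Phi_P([c-\theta te,\,c+\theta te])+\zeta,\tag{8}$$
$$|E(c)|\le\kappa\theta^{1+1/d}B_P(c)+\zeta.\tag{9}$$

All weighted sets that we build have at most $n$ points, total weight at most $n$, and weights that are positive multiples of $2^{-L}$.

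### 3.1. A Base Coreset

**Lemma 3.2.** *There is an absolute constant $C_1$ such that every such set $P$ with $N\ge dL^{C_1}/\theta$ points has a $(\theta,L^{-5})$-approximation with negligible slack and at most $(1-L^{-3})N$ points.*

The proof occupies this subsection. Translate so that $o=0$, and write $\bar p=p/\|p\|$.

**Choosing the points.** By pigeonhole, there are $w$ and $R$ such that $\Omega(N/L^2)$ points have weights in $[w,2w]$ and norms in $[R,1.1R]$. Draw a Gaussian $g$ and keep those with $\langle g,\bar p\rangle\ge1$. The expected fraction kept exceeds $0.15$. Except with negligible probability, $|\langle g,\bar p+\bar p'\rangle|\le L\|\bar p+\bar p'\|$ for all pairs. So we can keep $2m=\Omega(N/L^2)$ points that satisfy
$$\|\bar p+\bar p'\|\ge2/L\quad\text{for all pairs.}\tag{10}$$

Split them by norm into an inner half $I$ and an outer half $X$, with $\|p\|\le\varrho$ on $I$ and $\|p\|\ge\varrho$ on $X$. Only the weights on $X$ will change. Write $\Phi=\sum_{p\in I\cup X}\Phi_p$, so that $w\Phi\le\Phi_P$.

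**Choosing the constraints.** Define the vectors $y(c)=(\|p-c\|)_{p\in X}$ and $y_s(c)=(sK_s(p,c))_{p\in X}$. With $D=\|p-c\|\ge\eta$, we have
$$K_s\le e^{-D^2/8s^2},\qquad \|s\nabla K_s\|\le(D/s)\,e^{-D^2/8s^2},\qquad s(1-K_s)\le D^2/s.\tag{11}$$
By (4), $y(c)$ therefore equals a fixed multiple of the all-ones vector minus $\sqrt{2/\pi}\sum_sy_s(c)$, where the sum is over the $O(L)$ scales in $[\eta/L,2^L]$. The error is negligible, both in value and in first derivatives. We use only these scales from now on. A scale is *coarse* if $s\ge R/L^3$ and *fine* otherwise.

Put $q=\lfloor m/L^3\rfloor$. For a fine scale, put
$$\lambda=\max\{s,\theta R/L^4\},\qquad h=4\lambda L^2,\qquad A_s=\{p\in X:\|p\|\le\varrho+sL\}.$$
Take $g_1,\dots,g_L$ from Lemma 2.2 for these values of $h$. A *slab* is a nonempty set $\{p\in X:jh\le\langle g_i,p\rangle\le(j+2)h\}$ with $j\in\mathbb Z$. For each $s$ and $i$ there are at most $R/\lambda$ slabs.

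Extend vectors by zero where needed, and let $V\subseteq\mathbb R^X$ be spanned by:

- the all-ones vector;
- for every scale, $y_s(0)$, its $d$ partial derivatives at $0$, and $V(X,s,q)$;
- for every fine scale, $V(A_s,s,q)$ and $V(A,s,\lfloor q\lambda/R\rfloor)$ for every slab $A$.

For large $C_1$, all the dimension parameters are at least $dL^6$. Also $\dim V=O(L^2q)\le m/32$.

**Lemma 3.3.** *Let $0<t=\|c\|\le2U$, let $v,e\in\mathbb R^d$ be unit vectors, and put $J_1=[c/2,c]$ and $J_2=[c-\theta te,c+\theta te]$. Then*
$$\operatorname{dist}(\partial_vy(c),V)\lesssim\frac{t}{m|J|}\,\Phi(J)+\xi\quad\text{for }J\in\{J_1,J_2\},\tag{12}$$
$$\operatorname{dist}(y(c),V)\lesssim m^{-1-1/d}\,t\,\Phi(J_1)+\xi.\tag{13}$$

#### 3.1.1. Bounding the gradient error

Fix $J$, and let $b_p$ be the distance from $p$ to its line. We prove (12) for each $y_s$ separately. By (11), points farther than $sL$ from $c$ contribute negligibly. We may therefore assume that some $z\in X$ has $\|z-c\|\le sL$. We may also apply (6) to any of our sets that contains all such points.

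**Coarse scales.** Here $t\le2sL^3$, so all of $J$ is within $6sL^3$ of every $p\in X$. By (1), $b_p^2/s^3\lesssim\Phi_p(J)/|J|$.

Since $\partial_vy_s(0)\in V$, we can use (6) on $X$ with $\psi=s(\partial_v\phi(c)-\partial_v\phi(0))$. By (5), $\|\psi\|\le3t/s$. Let $\Gamma$ be the projection of the ball of radius $1.1R$ about $0$ onto the line of $J$. Lemma 2.1(i) gives
$$\operatorname{dist}(\partial_vy_s(c),V)\lesssim\frac t{ms}\sum_{p\in X}\frac{b_p^2}{s^2}+\xi\lesssim\frac t{m|J|}\Phi(J)+\xi.$$

At fine scales we have $\|z-c\|\le R/L^2$, so $0.99R\le t\le1.11R$. There we use $\psi=s\,\partial_v\phi(c)$, whose norm is at most $2$. We take $\Gamma$ to be the segment of length $sL^4$ centered at $c$ on the line of $J$.

**Fine scales with $J=J_1$.** We first show that for $p\in I\cup X$,
$$\|p\|-t\le\tfrac12\|p-c\|\quad\Longrightarrow\quad\Phi_p(J_1)\gtrsim1.\tag{14}$$
If $b_p\ge R/(10L)$, this follows from (1). Otherwise $\bar p$ is within $1/(5L)$ of $\bar c$ or of $-\bar c$. The second option contradicts (10), because $\|\bar c-\bar z\|\le2/L^2$. So $a=\langle p,\bar c\rangle\ge0.99R$. Since also $a\le\|p\|$,
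$$\Phi_p(J_1)=\frac{t-a}{\|p-c\|}+\frac{a-t/2}{\|p-c/2\|}\ge-0.5+0.9.$$
This proves (14).

Suppose that $t\ge\varrho$. Then (14) applies to all of $I$, so $\sum_{p\in X}\beta_p\le m\lesssim\Phi(J_1)$. Lemma 2.1(i) on $X$ gives the bound.

Suppose that $t<\varrho$. Then $A_s$ contains all points of $X$ within $sL$ of $c$. Since $t\ge\|z\|-sL\ge\varrho-sL$, each $p\in A_s$ has $\|p\|-t\le2sL$. If $\|p-c\|\ge4sL$, then (14) gives $\beta_p\le1\lesssim\Phi_p(J_1)$. Otherwise, apply (1) to the last piece of $J_1$ of length $s$ to get $\beta_p\le b_p^2/s^2\lesssim\Phi_p(J_1)$. Lemma 2.1(i) on $A_s$ gives the bound.

**Fine scales with $J=J_2$.** Put $\rho=\theta t$, so that $\rho\lesssim\lambda$. Take the vector $g_i$ that Lemma 2.2 provides for $(z,h)$. Every $p\in X$ within $sL$ of $c$ has $|\langle g_i,p-z\rangle|\le2sL^2\le h/2$. One slab $A$ therefore contains all these points, and $|\langle g_i,p-z\rangle|\le2h$ throughout $A$. We claim that
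$$\sum_{p\in A}\beta_p\lesssim\frac\lambda\rho\,\Phi(J_2).\tag{15}$$

If $\|p-z\|\ge32Lh$, then all of $J_2$ is within $2L\|p-z\|$ of $p$. By (1), $hb_p^2/\|p-z\|^3\lesssim(\lambda/\rho)\Phi_p(J_2)$. The line of $J_2$ passes within $h$ of $z$, so Lemma 2.2 bounds the number of these points in $A$ by the right side of (15).

The other points of $A$ have $\|p-c\|\le132L^3\lambda$. If $\lambda=s$, they project into $\Gamma$, and (1) gives $\beta_p\le b_p^2/s^2\lesssim(s/\rho)\Phi_p(J_2)$. If $\lambda=\theta R/L^4$, they lie within $\rho/2$ of $c$. In that case (2) gives $\beta_p\le\Phi_p(J_2)$, and $\lambda/\rho\gtrsim1$. This proves (15).

The subspace for $A$ has parameter $\lfloor q\lambda/R\rfloor$. Lemma 2.1(i) now gives
$$\operatorname{dist}(\partial_vy_s(c),V)\lesssim\frac R{m\lambda}\cdot\frac\lambda\rho\,\Phi(J_2)+\xi\lesssim\frac t{m|J_2|}\Phi(J_2)+\xi.$$
Summing over the scales proves (12).

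#### 3.1.2. Bounding the cost error

Repeat the argument for $J_1$ with different vectors $\psi$. At coarse scales take $\psi=s(\phi(c)-\phi(0)-\partial_c\phi(0))$, of norm at most $3t^2/s$. At fine scales take $\psi=s\phi(c)$, of norm $s\le t$. This gives
$$\operatorname{dist}(y_s(c),V)\lesssim\begin{cases}(t/m)\,\Phi(J_1)+\xi&\text{if }s\text{ is coarse,}\\ (s/m)\,\Phi(J_1)+\xi&\text{if }s\text{ is fine.}\end{cases}$$
If $m^{1/d}\le L^9$, this already proves (13).

Otherwise, put $s_1=RL^5m^{-1/d}<R/L^4$. By a packing argument, $X$ is covered by $(3R/s_1)^d\le q/L^d$ balls of radius $s_1$ centered in $X$. By Lemma 2.1(ii), $y_s(c)$ is within $4^{-L}s\le2^{-L}$ of $V$ for all $s\ge s_1$. Any remaining scale that contributes is fine and has $s<s_1\lesssim tm^{-1/d}$. This proves (13), and with it Lemma 3.3. ∎

#### 3.1.3. Choosing the weights

We use the partial coloring theorem of Lovett & Meka (2015), in the exact form that follows by compactness.

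> Let $a_j\in\mathbb R^m$ and $\tau_j\ge0$ be finitely many vectors and thresholds with $\sum_je^{-\tau_j^2/16}\le m/16$. Then some $x\in[-1,1]^m$ has at least $m/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle x,a_j\rangle|\le\tau_j\|a_j\|$ for all $j$.

Let $W$ be the diagonal matrix of the weights on $X$. Give threshold $0$ to a basis of $WV$. Take a $2^{-L}$-net of the pairs $(c,v)$, which has $2^{O(dL)}$ elements. For each pair, project $Wy(c)$ and $W\partial_vy(c)$ onto $(WV)^\perp$, and give the projections a sufficiently large threshold $O(\sqrt{dL})$.

The resulting $x$ is orthogonal to $WV$. The vectors $y(c)$ and $\partial_vy(c)$ are $U^{O(1)}$-Lipschitz in $(c,v)$. Hence every such vector $y$, on the net or not, satisfies
$$|\langle x,Wy\rangle|\lesssim\sqrt d\,w\operatorname{dist}(y,V)+\xi.\tag{16}$$

After negating $x$ if necessary, at least $m/4\ge N/L^3$ of its coordinates equal $-1$. Give $p\in X$ the weight $(1+x_p)w_p$ and delete the points of weight zero. The total weight is unchanged, since $V$ contains the all-ones vector. Round the weights to multiples of $2^{-L}$, keeping their sum, at negligible cost.

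The new error is $E(c)=\langle x,Wy(c)\rangle$, up to this rounding. Combine (16) with Lemma 3.3, with $w\Phi\le\Phi_P$, and with (3). For large $C_1$ this yields (7)–(9) with $\kappa=L^{-5}$, which proves Lemma 3.2. ∎

### 3.2. A General Coreset

Approximations with a common anchor are closed under unions, with the slacks adding. They can also be composed.

**Lemma 3.4.** *Let $S$ be a $(\theta,\kappa)$-approximation of $P$ with slack $\zeta$, and let $S'$ be a $(\theta',\kappa')$-approximation of $S$ with slack $\zeta'$. Define*
$$1+\theta''=(1+\theta)(1+\theta'),\qquad1+2\kappa''=(1+2\kappa)(1+2\kappa'),$$
*and assume $\theta'',\kappa''\le1$. Then $S'$ is a $(\theta'',\kappa'')$-approximation of $P$ with slack $(1+3\kappa')\zeta+\zeta'$.*

*Proof.* Let $E=f_S-f_P$. By (7) and (9),
$$B_S(c)\le B_P(c)+|E(o)|+|E(c)|+t\|\nabla E(c)\|\le(1+2\kappa)B_P(c)+3\zeta.$$
The points $c\pm\theta'te$ are within $(1+\theta')t$ of $o$. Applying (8) at both gives
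$$\Phi_S([c-\theta'te,c+\theta'te])\le(1+2\kappa)\,\Phi_P([c-\theta''te,c+\theta''te])+2\zeta.$$
Substitute these bounds into the guarantees for $S'$ and add the errors of $S$. ∎

Set $\theta_0=\delta/L^7$ and $N_0=\lceil dL^{C_1}/\theta_0\rceil$. Run merge-and-reduce with buckets of at most $N_0$ points. Each merged bucket is brought back to this size by at most $L^3$ applications of Lemma 3.2 with parameter $\theta_0$.

The merge tree has depth at most $L$. So any chain has at most $L^4$ reductions, and there are at most $nL^3$ reductions in all. By Lemma 3.4, the union $S$ of the final buckets is a $(\theta,1/4)$-approximation of $P$ with negligible slack, where from now on
$$\theta=\delta/L^2.$$
It has at most $LN_0=\tilde O(d/\delta)$ points.

**Memory.** To carry out a reduction deterministically, enumerate the weight vectors with the required sum and support size. Test (7)–(9) on a $2^{-L}$-net of pairs $(c,e)$, with a negligible tolerance. Both sides are $U^{O(1)}$-Lipschitz, so an accepted vector has negligible slack everywhere. The enumeration needs $\tilde O(N_0)$ bits beyond the stored points. The total memory is $\tilde O(d^2/\delta)$ bits.

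**Time.** This search takes exponential time. With randomness and $\mathrm{poly}(N_0)$ scratch space, it can be replaced by polynomially many arithmetic operations. One computes $V$ from kernel matrices and runs the Lovett–Meka walk with the equality constraints only. The walk is a martingale with Gaussian steps and total variance $O(1)$ in each direction, so (16) holds with high probability. The theorems do not use this variant.

### 3.3. From Gradients to Minimizers

We first record that
$$\|\nabla E(c)\|\le\tfrac\theta4\,\Phi_P([o,c])+\xi.\tag{17}$$
If $\zeta$ is the slack and $t\ge\sqrt\zeta$, this follows from (7) and (3). For smaller $t$, inequality (8) bounds the left side by $nt/\eta+\zeta$, which is negligible.

Take $F,\hat F,c^*,\hat c$ as in Theorem 1.1. Each minimizer lies in the convex hull of the unlifted points, and hence in $\mathcal C$. Write $c^*=\hat c+\ell e$ with $\ell\ge0$ and $\|e\|=1$. For $0\le\tau\le\ell$, put
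$$c_\tau=\hat c+\tau e,\qquad\varphi(\tau)=-\langle\nabla F(c_\tau),e\rangle.$$
The function $\varphi$ is nonincreasing, and $\varphi(\ell)=0$. Since $\hat F$ is nondecreasing along this segment and $f_Q$ is convex,
$$\varphi(\tau)\le\|\nabla E(c_\tau)\|\le2n,\qquad\Phi_P([c_\tau,c_{\tau'}])\le\varphi(\tau)\quad(\tau\le\tau'\le\ell).\tag{18}$$

**Lemma 3.5.** *Let $\rho\ge0$, and suppose that $\|\nabla E(c)\|\le\frac14\Phi_P([c-\rho e,c+\rho e])+\xi$ on $[\hat c,c^*]$. Then $\ell\le(L+1)\rho+\xi$.*

*Proof.* Assume $\ell>(L+1)\rho$. By (18), $\varphi(j\rho)\le\frac14\varphi((j-1)\rho)+\xi$ for $j=1,\dots,L$. So $\varphi(L\rho)$ is negligible. On the other hand, every input point has $b_p\ge\eta$. Thus (1) and (18) give $\varphi(L\rho)\ge(\ell-L\rho)\eta^2/(2U)^3$. ∎

*Proof of Theorem 1.1.* Put $t=\|\hat c-o\|$, $t^*=\|c^*-o\|$ and $G=\|\nabla F(\hat c)\|=\|\nabla E(\hat c)\|$.

By (8), Lemma 3.5 applies with $\rho=\theta\max\{t,t^*\}\le\theta(\min\{t,t^*\}+\ell)$. Hence
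$$\ell\le2L\theta\min\{t,t^*\}+\xi,\tag{19}$$
which gives the location bound.

By convexity of $f_Q$, we have $\Phi_P([o,\hat c])\le G+\|\nabla F(o)\|$. Then (17) gives $G\le\theta\|\nabla F(o)\|+\xi$, which is the gradient bound.

Since $B_Q\ge0$, we have $B_P(c^*)\le\gamma$ and $B_P(\hat c)\le\gamma+tG$. So (7) gives $tG\le\theta\gamma+\xi$. Together with (19),
$$F(\hat c)-F(c^*)\le G\ell\le2L\theta^2\gamma+\xi.$$

Finally, (9) gives
$$|\min\hat F-\min F|\le\max\{|E(c^*)|,|E(\hat c)|\}\le\theta^{1+1/d}\gamma+\xi.\qquad∎$$

## 4. The Multi-Pass Algorithm

Write $f=f_P$, and let $c^*$ be its minimizer. If all points coincide, the first pass detects this. Otherwise $\mathrm{OPT}\ge1$ and $\operatorname{diam}(P)\ge1$.

**The first pass.** No good anchor is known at the start. Keep the first point exactly. For $j\ge0$, let $P_j$ consist of the points in positions $2^j+1,\dots,2^{j+1}$. Summarize $P_j$ as in Section 3.2, anchored at the mean $o_j$ of the first $2^j$ points. There are at most $L$ such groups. With $t_j=\|c-o_j\|$, Jensen's inequality gives
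$$|P_j|\,t_j\le f(c).\tag{20}$$

Let $S$ be the union of the summaries, with error $E=\sum_jE_j$, and let $\hat c$ minimize $f_S$. We use the notation of Section 3.3 with $Q=\emptyset$. Three of the four bounds follow directly.

- By (17), $\|\nabla E_j\|\le\theta|P_j|+\xi$ on $\mathcal C$. Hence $\|\nabla f(\hat c)\|\le\delta n+\xi$.
- The anchors and both minimizers lie in the convex hull of $P$. Lemma 3.5 with $\rho=\theta\operatorname{diam}(P)$ gives $\|\hat c-c^*\|\le\delta\operatorname{diam}(P)+\xi$.
- By (9), (3) and (20), $|E(c)|\le L\theta^{1+1/d}f(c)+\xi$ on $\mathcal C$. Hence $|f_S(\hat c)-f(c^*)|\le\delta^{1+1/d}f(c^*)+\xi$.

For the excess cost, fix $\rho>0$. Use (8) for the groups with $\theta t_j\le\rho$. For the others, (20) gives $\theta|P_j|\le\theta^2f(c)/\rho$. Thus
$$\|\nabla E(c)\|\le\tfrac14\Phi_P([c-\rho e,c+\rho e])+L\theta^2f(c)/\rho+\xi.$$
Apply this at $c_\tau$ with $\rho=\tau/2$, for $0<\tau\le\ell/2$. By (18),
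$$\tau\varphi(\tau)\le\tfrac12\cdot\tfrac\tau2\,\varphi(\tfrac\tau2)+2L\theta^2f(\hat c)+\xi.$$
So $M=\sup_{\tau\le\ell/2}\tau\varphi(\tau)$ is at most $4L\theta^2f(\hat c)+\xi$. Since $\varphi$ is nonincreasing,
$$f(\hat c)-f(c^*)\le2\int_0^{\ell/2}\min\{n,M/\tau\}\,d\tau\le O(L^2\theta^2)f(\hat c)+\xi.$$
Rearranging gives $f(\hat c)-f(c^*)\le\delta^2f(c^*)+\xi$.

**Later passes.** Apply Theorem 1.1 with $Q=\emptyset$, anchored at the previous minimizer. Minimizers can be found to negligible error within the memory bound by searching a $2^{-L}$-grid, because $f_S$ is $U^{-O(1)}$-strongly convex on $\mathcal C$. Let $\hat v$ be the minimum value of the last summary.

Run every pass with $\delta/2$ in place of $\delta$. After $r$ passes, (a)–(d) hold for $f$ with at most half the allowed error, plus $O(\eta)$.

**Removing the smoothing.** Choose $\eta=(\delta^r/(2nd\Delta))^C$ for a large constant $C$. Since $\mathrm{cost}_P\le f\le\mathrm{cost}_P+n\eta$, parts (c) and (d) follow.

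For (a), we show that $c^*$ is close to a true median. Its excess cost is at most $n\eta$. If $P$ is collinear, then $c^*$ lies on the same line, where the cost has integer slopes. So $c^*$ is within $n\eta$ of a median.

Otherwise $P$ contains a lattice triangle, whose area is at least $1/2$. Put $D=\sqrt d\,\Delta$. A triangle in $\mathcal C$ that lies within distance $b$ of a line has area at most $Db$. Every line is therefore at distance at least $1/(2D)$ from some input point. So $\mathrm{cost}_P$ is $1/(4D^5)$-strongly convex on $\mathcal C$, and $c^*$ is within $\sqrt{8D^5n\eta}$ of the median.

For (b), if the final point is within $\sqrt\eta$ of a lattice point $z$, output $z$ instead. The smoothed gradients of any copies of $z$ have norm at most $1$, so they are valid subgradients at $z$. Whether or not we move the point, every other term differs from its unsmoothed gradient by $O(\sqrt\eta)$. The move is small enough to preserve (a) and (c). This proves Theorem 1.2. ∎

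The same proof gives an $r$-round distributed protocol in which each machine sends $\tilde O(d/\delta)$ weighted points per round. In the first round each machine uses its own mean as the anchor, and (20) is replaced by $\sum_j|P_j|t_j\le f(c)$.

## 5. Lower Bound

In this section, distances are unsmoothed and constants may depend on $d$ and $r$.

### 5.1. An Overview of Pointer Jumping

Take a complete $m$-ary tree of depth $r$. Each internal node points to one of its children, and each leaf holds a bit. Player $i$ knows the data at depth $i$. In each round the players write on a common blackboard in the order $r,r-1,\dots,0$. At the end, player $0$ must output the bit reached by following the pointers from the root.

**Theorem 5.1** (Chakrabarti et al., 2016). *For fixed $r$, an $r$-round protocol for this problem with success probability $2/3$ writes $\Omega(m)$ bits.*

If each player converts its data into points, an $r$-pass algorithm yields such a protocol. The players simply post its memory state.

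We encode the pointers above depth $k$ as follows. A node of depth $i\le k$ receives an interval of length $\ell_i=(3m)^{k-i}\ell$ on the first axis, and the intervals of its children tile its middle third. Each node of depth $k$ carries a *payload* of $W$ points, whose first coordinates lie in the middle third of its interval. Put $W_i=(2m-1)^{k-i}W$. A node of depth $i<k$ that points to its $j$-th child adds $(m-j)W_{i+1}$ points at the left end of its interval and $(j-1)W_{i+1}$ points at the right end.

A subtree at depth $i$ then holds $W_i$ points. By induction, equally many points lie to the left and to the right of the payload selected by the pointers.

### 5.2. A Lower Bound for Finding the Median

Take $k=r$, $W=1$ and $\ell=6$. A leaf with bit $b$ places its point at offset $2+b$ in its interval. The parity of the selected point $z$ is then the answer. Pairing the points on its left with those on its right shows that, in any dimension,
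$$\mathrm{cost}_P(c)\ge\mathrm{cost}_P(z)+\|c-z\|.\tag{21}$$

We have $n\le(2m)^r$, $\operatorname{diam}(P)\le6(3m)^r$ and $\mathrm{OPT}\le6(6m^2)^r$. Let $m=\lfloor1/(40\delta)\rfloor$. Each of (a) and (c) forces $\|\hat c-z\|<1/2$. Guarantee (b) gives a subgradient of norm less than $1$, which by (21) forces $\hat c=z$. In all three cases the output reveals the bit, so $\Omega(1/\delta)$ bits are needed.

### 5.3. A Lower Bound for Estimating the Cost

Let $m$ be a $d$-th power and take $k=r-1$. The $m$ children of each node at depth $k$ become the *sites* of a $d$-dimensional grid with a large constant spacing $C$. This grid is placed at the middle of the node's interval.

For a site $z$ with bit $b$, player $r$ inserts $\binom{d+2}{j}$ copies of $z+(j-1)e_1$ for every $0\le j\le d+2$ with $j\not\equiv b\pmod2$. This is $2^{d+1}$ points for either bit. Player $r-1$ inserts $3\cdot2^{d+1}m$ copies of the site to which the node points. Thus $W=2^{d+3}m$, and each payload lies within distance $\rho=O(m^{1/d})$ of the midpoint of its interval. Choose an integer $\ell=\Theta(\rho\log m)$ with a large constant.

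**The selected site $z$ is a median.** The unit vector to $z$ from a point $x$ outside its payload differs from $\pm e_1$ by $O(\rho/|z_1-x_1|)$. The terms $\pm e_1$ cancel. At depth $i$, a sibling that is $j$ places from the selected node holds $W_i$ points at distance at least $j\ell_i/3$. The parent adds fewer than $mW_i$ points at distance at least $m\ell_i$. Since $W_i/\ell_i\le W/\ell$, the outside points have total gradient of norm $O(W\rho\log m/\ell)\le W/4$.

The points of player $r$ inside the payload add at most $W/4$. The $3W/4$ copies of $z$ outweigh both contributions. Therefore
$$\mathrm{OPT}=\mathrm{cost}_P(z)=O(W_0\ell_0)=O(m^{2r-1+1/d}\log m).$$

**The cost reveals the bit.** Changing the bit at a site $z'$ from $0$ to $1$ changes $\mathrm{cost}_P(z)$ by
$$\sum_{j=0}^{d+2}(-1)^j\binom{d+2}{j}\,\|z'+(j-1)e_1-z\|.$$
For $z'=z$ this equals $2$. For $z'\ne z$ it is a finite difference of order $d+2$ of the norm, so it is $O(\|z'-z\|^{-d-1})$. This is the cancellation behind Lemma 2.1 of Afshani and Schwiegelshohn, used here for a lower bound. The sites are $C$-separated, so for large $C$ all sites other than $z$ contribute at most $1/2$ in total.

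Let $v_0$ be the cost at $z$ when all bits are $0$. Then $|\mathrm{OPT}-v_0-2b|\le1/2$, where $b$ is the answer.

Player $0$ can learn $v_0$ to within $1/8$ using $O(\log m)$ extra bits. In round $i$, player $i-1$ announces the next pointer on the path. In the last round, players $r-1,\dots,0$ know $z$ and post the cost of their own points at $z$. The all-zero configuration of player $r$ is public.

An estimate of $\mathrm{OPT}$ within $1/8$ thus solves pointer jumping. Guarantee (d) provides one for some $m=\Omega(1/(\delta\log(1/\delta)))$. This proves Theorem 1.3. ∎

## 6. Conclusion and Open Problems

A coreset of $\tilde O(d/\delta)$ points can improve any given solution by a factor $\delta$ in location and $\delta^2$ in excess cost. This settles the trade-off between passes and space for the geometric median in every fixed dimension, up to logarithmic factors.

Our upper bounds are polynomial in $d$, but we have not shown that this dependence is optimal. The algorithms handle insertions only, and we do not know whether the same bounds hold with deletions. It also remains open to achieve polynomial time within the stated working memory.
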